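\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Time-Uniform Radius for Discounted Least Squares:\\ Sharp Constants and a Series Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for discounted least squares require time-uniform control of a self-normalized noise process. \citet{Wu} showed that, for fixed parameters, the radius must have order $\sqrt{\log(T/\delta)}$, but the ratio between the upper and lower bounds there diverges as the discount factor tends to one. We determine the optimal squared radius with its exact leading constant, uniformly in the discount factor, horizon, and confidence level. When the memory is long, and also when the discount is fixed and $\delta\ge e^{-T}$, we determine it up to an additive constant. Time-uniformity costs the logarithm of the number of memory lengths, and the dimension enters as $d-1$ rather than $d$. For a fixed discount, a dimension-free series test decides which anytime boundaries are valid after a constant shift. For $d\ge2$, we also give matching bounds in all parameters up to universal factors. An explicit new confidence radius accompanies these results.
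\end{abstract}

\section{Introduction}

Many sequential algorithms estimate a linear parameter from covariates that they choose themselves. Their confidence sets rest on a bound for the accumulated noise, measured in the norm given by the observed design. When the parameter drifts, past observations are commonly discounted by a factor $\gamma$ per round. The resulting estimator remembers about $1/(1-\gamma)$ observations, and in applications this memory grows with the horizon $T$.

\citet{RVC} proposed a bounded anytime radius for the discounted noise. \citet{Wu} disproved that claim, repaired it by a union bound, and proved a lower bound of order $\sqrt{\log(T/\delta)}$ for fixed parameters. However, the constant in the lower bound vanishes like $\sqrt{1-\gamma}$, and the bound does not involve the dimension. It therefore leaves open how large the radius must be in the regime where discounting is used.

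This note answers that question. Let $n_T=\sum_{j<T}\gamma^{2j}$ be the effective memory. For $d\ge2$, unit noise scale, and long memory, we show that the smallest valid squared radius is
\[
\Lambda+\log\Lambda+O(1),\qquad \Lambda=(d-1)\log n_T+2\log\frac{T}{n_T\delta}.
\]
The union bound exceeds this value by $3\log n_T-\log\Lambda+O(1)$. For a fixed discount, the answer is instead $2v\log(T/\delta)+O(1)$ with an explicit $v<1$. A single formula with a logarithmic remainder covers both regimes and everything between them.

\paragraph{Relation to prior work.}
The closest result is Proposition~2 of \citet{Wu}, together with the union-bound correction in that paper. We improve both until they meet. Our results include $\gamma=1$, where they also sharpen the deterministic radius of \citet{APS}. The upper bounds build on the method of mixtures \citep{RS,PLS}. The growth of self-normalized sums under adaptive designs was previously exhibited by \citet{Lat} and \citet{CQRZ}. Section~\ref{sec:related} gives a fuller comparison.

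\paragraph{Organization.}
Section~\ref{sec:background} defines the optimal radius and recalls the known bounds. Section~\ref{sec:main} states the main results. Section~\ref{sec:mixture} derives the explicit radius. Section~\ref{sec:related} discusses related work and determines how long the radius of \citet{RVC} remains usable. The remaining proofs are in Appendix~\ref{app}.

\section{Background and the Optimal Radius}\label{sec:background}

\paragraph{The model.}
Let $X_t\in\R^d$ be predictable with $\|X_t\|\le L$, and let $\eta_t$ be adapted and conditionally $R$-sub-Gaussian. Let $\lambda>0$ be the regularizer and $\gamma\in(0,1]$ the discount. Replacing $(X_t,\eta_t)$ by $(X_t/\sqrt\lambda,\eta_t/R)$, we take $R=\lambda=1$. The assumptions become
\[
\|X_t\|^2\le\ell\triangleq L^2/\lambda,\qquad \E[e^{p\eta_t}\mid\mathcal F_{t-1}]\le e^{p^2/2}\quad(p\in\R).
\]
Let $\mathcal M$ be the class of all such processes. With $\rho=\gamma^2$, define
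\[
S_t=\sum_{s=1}^t\gamma^{t-s}\eta_sX_s,\qquad A_t=\sum_{s=1}^t\rho^{t-s}X_sX_s^\top,\qquad V_t=I_d+A_t,\qquad Q_t=\|S_t\|_{V_t^{-1}}^2.
\]
We study
\[
U_T(\delta)\triangleq\inf\Big\{u\ge0:\ \sup_{\mathcal M}\P\Big(\max_{t\le T}Q_t>u\Big)\le\delta\Big\}.
\]
In the original units, $R\sqrt{U_T(\delta)}$ is the smallest common radius valid up to time $T$. It is also a lower bound on the largest of the first $T$ values of any valid deterministic anytime radius.

\paragraph{Effective memory.}
Put
\[
n_t=\sum_{j=0}^{t-1}\rho^j,\qquad\kappa_t=\ell n_t,\qquad v_t=\frac{\kappa_t}{1+\kappa_t}.
\]
Then $\tr A_t\le\kappa_t$, the sequence $n_t$ increases, and $n_t/t$ is nonincreasing. For $\gamma<1$, the limits of $n_t$ and $v_t$ are $N=1/(1-\rho)$ and $v=\ell N/(1+\ell N)$. The identity $1/n_t=1-\rho+\rho^t/n_t$, the bounds $t\rho^t\le n_t\le t$, and Bernoulli's inequality give
\begin{equation}\label{eq:n}
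\max\{1/t,\,1-\rho\}\le\frac1{n_t}\le\frac1t+1-\rho,\qquad \rho^{\lfloor n_T/2\rfloor}\ge\frac12.
\end{equation}

\paragraph{Known bounds.}
For $\mu>0$, let $Q_t^\mu=\|S_t\|^2_{(\mu I_d+A_t)^{-1}}$. At a fixed time $t$, the Gaussian mixture of \citet{APS}, applied to the covariates $\gamma^{t-s}X_s$, gives
\begin{equation}\label{eq:fixed}
\E\big[\det(I_d+A_t/\mu)^{-1/2}\,e^{Q_t^\mu/2}\big]\le1.
\end{equation}
For $\mu\le1$, the function $y\mapsto(\mu+y)/(1+y)$ is nondecreasing, so
\begin{equation}\label{eq:compare}
Q_t\le\frac{\mu+\kappa_T}{1+\kappa_T}\,Q_t^\mu\qquad(t\le T).
\end{equation}
In this notation, the bounds of \citet{Wu} read
\begin{equation}\label{eq:wu}
\frac{1-\gamma}{1+\gamma}\,\big(2v-o(1)\big)\log\frac T\delta\ \le\ U_T(\delta)\ \le\ 2\log\frac T\delta+d\log\Big(1+\frac{\kappa_T}d\Big),
\end{equation}
where $\gamma<1$, $\delta\le1/2$, and $o(1)$ refers to $T/\delta\to\infty$.

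\section{Sharp Bounds for Time-Uniform Boundaries}\label{sec:main}

We first determine the finite-horizon radius uniformly in the discount. We then treat arbitrary anytime boundaries at a fixed discount. Finally, we let the dimension and regularization vary as well.

\subsection{The finite-horizon radius}

For $\delta\in(0,1/2]$, define
\[
J=\begin{cases}T/n_T,&d\ge2,\\ T/n_T+\log n_T,&d=1,\end{cases}
\qquad\qquad \Lambda=(d-1)\log n_T+2\log\frac J\delta.
\]
Note that $1\le J\le2T$ and $\Lambda>1$.

\begin{theorem}[Optimal radius]\label{thm:main}
There is a constant $C$, depending only on $d$ and $\ell$, such that the following hold for all $\gamma\in(0,1]$, $T\ge1$, and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] $|U_T(\delta)-v_T\Lambda|\le C\log(1+\Lambda)$.
\item[(b)] If $n_T\ge\Lambda^2$, then $|U_T(\delta)-\Lambda-\log\Lambda|\le C$.
\end{enumerate}
\end{theorem}

Since $v_T\ge\ell/(1+\ell)$, part (a) gives $U_T(\delta)\sim v_T\Lambda$ whenever $\Lambda\to\infty$, however $\gamma$, $T$, and $\delta$ vary. For $d=1$, our lower bounds use a constant design and independent Gaussian noise. Thus, they remove the factor $(1-\gamma)/(1+\gamma)$ in \eqref{eq:wu} for the very example studied by \citet{Wu}.

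The proof is in Appendix~\ref{app:main}. For $d\ge2$, the lower bound uses two phases. The design first samples one direction with small covariates and waits for a large fluctuation, which accounts for $2\log(J/\delta)$. It then samples orthogonally to $V_t^{-1}S_t$ for about half a memory length. With random signs as noise, this adds $(d-1)\log n_T$ at only a constant cost in probability.

\subsection{A series test for anytime boundaries}

The next result needs no monotonicity or other regularity of the boundary.

\begin{theorem}[Crossing probabilities]\label{thm:series}
Let $\gamma<1$. For a deterministic sequence $u_t\in[0,\infty]$, put
\[
\Sigma=\sum_{t\ge1}e^{-u_t/(2v)},\qquad \Sigma'=\sum_{t:\,u_t\le\rho^{-t}}e^{-u_t/(2v)}.
\]
There is a constant $C$, depending only on $\gamma$ and $\ell$, such that in every dimension
\[
\frac{\Sigma'}{C+\Sigma'}\ \le\ \sup_{\mathcal M}\P(\exists t\ge1:Q_t>u_t)\ \le\ C\,\Sigma.
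\]
The left side is read as one when $\Sigma'=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:series}. Its main step is the tail bound $\P(Q_t>u)\le Ce^{-u/(2v)}$. Optimizing $\mu$ in \eqref{eq:fixed} and \eqref{eq:compare} would leave an extra factor $u^{d/2}$, which would change the test.

\begin{corollary}[Fixed discount]\label{cor:fixed}
Fix $\gamma<1$ and $\ell$.
\begin{enumerate}
\item[(a)] $U_T(\delta)=2v\log(T/\delta)+O(1)$, uniformly in $d$, $T$, and $e^{-T}\le\delta\le1/2$.
\item[(b)] Let $\delta\in(0,1)$. There is a constant $c\ge0$ for which $u_t+c$ is a valid anytime boundary for $Q_t$ at level $\delta$ if and only if $\Sigma<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $u_t=u$ for $t\le T$ and $u_t=\infty$ afterwards. The upper bound is immediate. If $0\le u\le2v\log(T/\delta)$, then $u\le4T$. For $T\ge T_0(\gamma)$, this gives $u\le\rho^{-t}$ for all $t\ge T/2$. Hence $\Sigma'\ge Te^{-u/(2v)}/2$, and the crossing probability exceeds $\delta$ once $\Sigma'>2C\delta$. For $T<T_0(\gamma)$, the quantity $\log(T/\delta)$ is bounded. For (b), the terms omitted from $\Sigma'$ sum to at most $\sum_t\exp(-\rho^{-t}/2)<\infty$, and a shift by $c$ multiplies $\Sigma$ by $e^{-c/(2v)}$.
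\end{proof}

For example, $2v[\log t+a\log(1+\log t)]+c$ is valid for some $c$ exactly when $a>1$.

\subsection{Dependence on dimension and regularization}

The constant in Theorem~\ref{thm:main} depends on $d$ and $\ell$. At the level of orders, this dependence can be removed.

\begin{theorem}[All parameters]\label{thm:all}
Let $H=\min\{H_1,H_2\}$, where $H_1=\sum_{j=0}^{T-1}\min\{1,\ell\rho^j\}$ and $H_2=d\log(1+\kappa_T/d)$. There are universal constants $c,C>0$ such that, for all $d\ge2$, $\ell>0$, $\gamma\in(0,1]$, $T\ge1$, and $\delta\in(0,1/2]$,
\[
c\Big(H+v_T\log\frac{T}{n_T\delta}\Big)\le U_T(\delta)\le C\Big(H+v_T\log\frac{T}{n_T\delta}\Big).
\]
\end{theorem}

Here $H_1$ counts the observations that are still visible above the regularizer. The proof is in Appendix~\ref{app:all}.

\section{A Valid Argument with Changing Mixtures}\label{sec:mixture}

As \citet{Wu} explains, the mixing density must change with time, so the mixtures are not a supermartingale. We dominate suitable multiples of all these densities by one integrable function. We also give the density a pole at the origin, which removes the smallest eigenvalue from the determinant.

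\subsection{One supermartingale above all the mixtures}

Let $G\sim\mathcal N(0,I_d)$ have density $\varphi$. For $a\in[0,d)$, put $c_a=\E\|G\|^{-a}=2^{-a/2}\Gamma(\frac{d-a}2)/\Gamma(\frac d2)$.

\begin{proposition}\label{prop:mix}
Let $a\in[0,d)$, $\varepsilon=1-\gamma^{d-a}$, and $\delta\in(0,1)$. Let $\delta_1\ge\delta_2\ge\dots\ge0$ satisfy $\delta_1+\varepsilon\sum_{t\ge2}\delta_t\le\delta$. With probability at least $1-\delta$, for all $t$ with $\delta_t>0$,
\[
Q_t-a\log(d+Q_t)\le\log\frac{\det V_t}{\lambda_{\min}(V_t)^a}+2\log\frac{c_a}{\delta_t}.
\]
\end{proposition}

\begin{proof}
Let $E_t(x)=\exp(x^\top S_t-x^\top A_tx/2)$. For each fixed $y$, the process
\[
E_t(\gamma^{-t}y)=\prod_{s\le t}\exp\big(\eta_s\gamma^{-s}y^\top X_s-(\gamma^{-s}y^\top X_s)^2/2\big)
\]
is a nonnegative supermartingale starting at one. Set $h(x)=\|x\|^{-a}\varphi(x)/c_a$ and $h_t(y)=\gamma^{-td}h(\gamma^{-t}y)$, and define
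\[
M_t=\int E_t(x)h(x)\,dx=\int E_t(\gamma^{-t}y)h_t(y)\,dy.
\]
The formula for $h$ gives $\gamma^{d-a}h_t\le h_{t-1}$. Hence $\delta_th_t\le\delta_{t-1}h_{t-1}+\varepsilon\delta_th_t$, and by induction
\[
\delta_th_t\le g\triangleq\delta_1h_1+\varepsilon\sum_{s\ge2}\delta_sh_s,\qquad\int g\le\delta.
\]
Ville's inequality for the supermartingale $\int E_t(\gamma^{-t}y)g(y)\,dy$ shows that, with probability at least $1-\delta$, we have $\delta_tM_t\le1$ for all $t$. Completing the square and applying Jensen's inequality to $r\mapsto r^{-a/2}$ gives
\[
M_t=\frac{e^{Q_t/2}}{c_a\sqrt{\det V_t}}\,\E_G\big\|V_t^{-1}S_t+V_t^{-1/2}G\big\|^{-a}
\ge\frac{e^{Q_t/2}}{c_a\sqrt{\det V_t}}\Big(\frac{\lambda_{\min}(V_t)}{Q_t+d}\Big)^{a/2}.
\]
Taking logarithms completes the proof.
\end{proof}

\subsection{An explicit radius}

\begin{corollary}\label{cor:explicit}
Let $d\ge2$, let $(\delta_t)$ be as in Proposition~\ref{prop:mix} with $\varepsilon=1-\gamma^{d-1}$, and put
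\[
\beta_t=(d-1)\log\Big(1+\frac{\kappa_t}{d-1}\Big)+2\log\frac1{\delta_t}+\log\pi.
\]
With probability at least $1-\delta$, we have $Q_t\le\beta_t+\log(1+2\beta_t/d)$ for all $t$.
\end{corollary}

\begin{proof}
Take $a=1$. We have $dc_1^2=\pi$ for $d=2$, and $dc_1^2\le d\,\E\|G\|^{-2}=d/(d-2)\le3$ for $d\ge3$. The arithmetic--geometric mean inequality for the largest $d-1$ eigenvalues now gives $Q_t-\log(1+Q_t/d)\le\beta_t$. Since $\log(1+Q_t/d)\le Q_t/2$, it follows that $Q_t\le2\beta_t$. Substitute this into the logarithm.
\end{proof}

For a known horizon, take
\begin{equation}\label{eq:alloc}
\delta_t=\frac{\delta}{1+\varepsilon T}\quad(t\le T),\qquad\delta_t=0\quad(t>T).
\end{equation}
This choice attains Theorem~\ref{thm:main}(b). For an unknown horizon, take $\delta_t=\delta/[2x_t(1+\log x_t)^2]$ with $x_t=1+\varepsilon(t-1)$. This is the allocation of \citet{Wu} on a slower clock. It is admissible because $\delta_1=\delta/2$ and $\varepsilon\sum_{t\ge2}\delta_t\le\delta\int_1^\infty[2x(1+\log x)^2]^{-1}dx=\delta/2$.

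\section{Related Work and Downstream Consequences}\label{sec:related}

\subsection{How long the bounded radius lasts}

The squared radius claimed by \citet{RVC} increases to $\bar u=2\log(1/\delta)+d\log(1+\ell N/d)$. \citet{Wu} showed that a bounded level is eventually crossed. We can now say when it ceases to be valid.

\begin{corollary}
Fix $d$, $\ell$, and $\delta\le1/2$. As $\gamma\uparrow1$, the largest $T$ with $U_T(\delta)\le\bar u$ has order $N^{3/2}/\sqrt{\log N}$.
\end{corollary}

\begin{proof}
For $N^{5/4}\le T\le N^2$, we have $n_T\asymp N$, $J\asymp T/N$, and $\Lambda\asymp\log N$. Theorem~\ref{thm:main}(b) gives $U_T(\delta)-\bar u=\log(T^2N^{-3}\log N)+O(1)$. Finally, $U_T(\delta)$ is nondecreasing in $T$.
\end{proof}

Consider a tuning $1-\gamma\asymp T^{-\alpha}$ with $0<\alpha<1$ and fixed $\delta$. For large $T$, the level $\bar u$ is valid up to time $T$ exactly when $\alpha>2/3$. The coefficient of $\log T$ in the optimal squared radius is $2+(d-3)\alpha$, against $2+d\alpha$ for the union bound. These are statements about the worst case over $\mathcal M$. A particular algorithm may generate a more favorable design, and we claim no change in the polynomial order of any regret bound.

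\subsection{Comparison with earlier bounds}

\paragraph{Discounted sums.}
\citet{GM} use peeling to control scalar discounted means of bounded rewards. Peeling pays for the logarithmic range of the rescaled variance, which is what our $J$ measures when $d=1$. Thus, the scalar form of that cost has a clear precedent. For vector processes, \citet{RFCG} and \citet{Wu} obtain uniformity by a union bound over rounds.

\paragraph{Undiscounted upper bounds.}
The determinant bound is due to \citet{PLS} and \citet{APS}, and \citet{CR} extend it beyond sub-Gaussian noise. \citet{WWR} give bounds involving $d$ times the logarithm of the condition number. Mixing densities that are singular at zero go back to the iterated-logarithm boundaries of \citet{RS}. For $\gamma=1$, $d\ge2$, and fixed $\delta$, Theorem~\ref{thm:main} gives $U_T(\delta)=(d-1)\log T+\log\log T+O(1)$. The usual deterministic radius gives $d\log T+O(1)$.

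\paragraph{Undiscounted lower bounds.}
\citet{Lat} shows in continuous time that the order of the determinant bound cannot be improved in general. \citet{CQRZ} show that, without regularization, the squared normalized sum can grow linearly when $d\ge2$. We share with these works the idea of forcing growth by adaptive covariates, and we do not claim the basic orthogonal step as new. What we add is a version under discounting and a norm constraint that is accurate up to an additive constant.

\paragraph{What remains open.}
Between the regimes of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:fixed}(a), our remainder is $O(\log(1+\Lambda))$ rather than $O(1)$. Theorem~\ref{thm:all} does not cover $d=1$. The constants in Theorem~\ref{thm:series} deteriorate quickly as $\gamma\uparrow1$, so Corollary~\ref{cor:explicit} is the bound to use in practice.

{\small
\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
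\bibitem[Canonne et~al.(2020)]{CKS} C.~Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. \emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2026)]{CQRZ} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem[Chugg and Ramdas(2025)]{CR} B.~Chugg and A.~Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.
\bibitem[de~la Pe\~na et~al.(2009)]{PLS} V.~de~la Pe\~na, T.~L. Lai, and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem[Garivier and Moulines(2008)]{GM} A.~Garivier and E.~Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.
\bibitem[Lattimore(2023)]{Lat} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
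\bibitem[Plackett(1954)]{Pla} R.~L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 1954.
\bibitem[Robbins and Siegmund(1970)]{RS} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Russac et~al.(2019)]{RVC} Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019.
\bibitem[Russac et~al.(2021)]{RFCG} Y.~Russac, L.~Faury, O.~Capp\'e, and A.~Garivier. Self-concordant analysis of generalized linear bandits with forgetting. \emph{AISTATS}, 2021.
\bibitem[Whitehouse et~al.(2023)]{WWR} J.~Whitehouse, Z.~S. Wu, and A.~Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.
\bibitem[Wu(2026)]{Wu} Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.
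\end{thebibliography}}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app}

Write $W_t=\sum_{s\le t}\gamma^{t-s}\eta_s$ and $Z_t=W_t/\sqrt{n_t}$, and let $e_1$ be the first basis vector. For the constant design $X_t=\sqrt\ell\,e_1$, we have $Q_t=v_tZ_t^2$. The constants $c,C$ may change from line to line.

\subsection{Gaussian crossings}

\begin{lemma}\label{lem:gauss}
There is a universal constant $C_1$ such that the following hold for $z\ge1$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Let the noises be independent standard Gaussians, and let $\mathcal I$ be a finite interval of times on which $n_t\ge z^2$. If $ze^{-z^2/2}\sum_{t\in\mathcal I}1/n_t\ge C_1\delta$, then $\P(\max_{t\in\mathcal I}Z_t>z)\ge3\delta/2$.
\item[(ii)] If $y\ge1$ and $\frac{T}{yn_T}z^{-1}e^{-z^2/2}\ge C_1\delta$, then $U_T(\delta)\ge v_Tz^2/(1+1/y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
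We use Gaussian noise and the second-moment method. Let $p=\P(Z_1>z)\ge cz^{-1}e^{-z^2/2}$. Since $\rho n_{i-1}=n_i-1$, for $s<t$ we have
\begin{equation}\label{eq:corr}
0\le\E Z_sZ_t=\sqrt{\rho^{t-s}n_s/n_t}=\prod_{i=s+1}^t(1-1/n_i)^{1/2}\le\exp\Big(-\frac12\sum_{i=s+1}^t\frac1{n_i}\Big).
\end{equation}
Suppose that times $t_1<\dots<t_K$ have correlations $r_{ij}\le e^{-|i-j|/z^2}$. By the identity of \citet{Pla}, the indicators of $\{Z_{t_i}>z\}$ and $\{Z_{t_j}>z\}$ have covariance
\[
\frac1{2\pi}\int_0^{r_{ij}}\frac{e^{-z^2/(1+s)}}{\sqrt{1-s^2}}\,ds.
\]
For fixed $i$ and $s$, at most $2z^2\log(1/s)$ indices $j\ne i$ have $r_{ij}\ge s$. Also, $1/(1+s)\ge1/2+(1-s)/4$. The sum of the covariances over $j\ne i$ is therefore at most
\[
z^2e^{-z^2/2}\int_0^1\frac{\log(1/s)}{\sqrt{1-s}}\,e^{-z^2(1-s)/4}\,ds\le Cz^{-1}e^{-z^2/2}\le Cp.
\]
Here the integral over $[0,1/2]$ is $O(e^{-z^2/8})$, and the integral over $[1/2,1]$ is $O(z^{-3})$ because $\log(1/s)\le2(1-s)$ there. Thus, the number of exceedances has mean $Kp$ and variance at most $C_0Kp$, with $C_0$ universal. By Cauchy--Schwarz, it is positive with probability at least $Kp/(C_0+Kp)$. This is at least $3\delta/2$ when $Kp\ge6C_0\delta$.

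For (i), cut $\mathcal I$ greedily into consecutive groups on which $\sum1/n_t\in[2/z^2,3/z^2]$, leaving a remainder with sum below $2/z^2$. Take the right endpoints of the groups, or one arbitrary time if there is no group. The correlation condition follows from \eqref{eq:corr}, and $K\ge(z^2/5)\sum_{\mathcal I}1/n_t$.

For (ii), use the constant design and the multiples of $b=\min\{T,\lceil2yn_T\rceil\}$ up to $T$. There are $K\ge T/(6yn_T)$ of them, and $r_{ij}\le e^{-|i-j|}$ by \eqref{eq:corr}. By \eqref{eq:n}, $n_b\ge n_T/(1+1/y)$. Hence $v_t\ge v_T/(1+1/y)$ at each selected time.
\end{proof}

\subsection{Orthogonal updates}

A \emph{state} is a pair $(S,V)$ with $V\succeq I_d$. Associate with it
\[
\theta=V^{-1}S,\qquad Q=S^\top V^{-1}S,\qquad \Psi=\frac{2+\|\theta\|^2}{2+Q}\det V\le\det V.
\]
An \emph{update} replaces the state by $(S',V')=(S+\eta x,V+xx^\top)$. Put $w=x^\top V^{-1}x$ and $q=w/(1+w)$. The rank-one determinant and inverse formulas give
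\begin{equation}\label{eq:update}
\det V'=(1+w)\det V=\frac{\det V}{1-q},\qquad Q'-Q=\eta^2-(1-q)(\eta-x^\top\theta)^2.
\end{equation}
If $x\perp\theta$ and $\eta=\pm1$, they give
\begin{equation}\label{eq:orth}
Q'=Q+q,\qquad\theta'-\theta=\frac{\eta V^{-1}x}{1+w},\qquad\|\theta'-\theta\|^2\le\tr V^{-1}-\tr V'^{-1}.
\end{equation}
Superscripts in parentheses will count updates.

\begin{lemma}\label{lem:direction}
Let $d\ge2$. For every state and every $w\ge0$, there is $x\perp\theta$ with $x^\top V^{-1}x=w$ and $\|x\|^2\le w\Psi^{1/(d-1)}$.
\end{lemma}

\begin{proof}
Let $f=\theta/\|\theta\|$, or any unit vector if $\theta=0$. By Cramer's rule, the compression of $V^{-1}$ to $f^\perp$ has determinant $f^\top Vf/\det V$. Since $f^\top Vf\ge1$ and $Q=\|\theta\|^2f^\top Vf$, this determinant is at least $1/\Psi$. The largest eigenvalue of the compression is therefore at least $\Psi^{-1/(d-1)}$. Take $x$ along a corresponding eigenvector, chosen measurably.
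\end{proof}

Let $F(y)=y-\log(2+y)$, so that $1/2\le F'\le1$ on $[0,\infty)$.

\begin{lemma}\label{lem:grow}
Let $d\ge2$ and $\Psi_0>0$. There is $\epsilon=\epsilon(d,\ell,\Psi_0)>0$ with the following property. From any state with $\Psi\le\Psi_0$, and for any $m$, one can make $m$ updates with independent uniform signs $\eta_i$ and predictable $x_i$, $\|x_i\|^2\le\ell/2$, such that with probability at least $3/4$,
\[
F(Q^{(m)})=F(Q^{(0)})+(d-1)\log(1+\epsilon m).
\]
\end{lemma}

\begin{proof}
Let $k=d-1$ and $\epsilon\le1/(4k^2)$. Define $y_i\ge0$ by $F(y_i)=F(Q^{(0)})+k\log(1+\epsilon i)$, and put $q_i=y_i-y_{i-1}$. Then
\[
q_{i+1}\le\frac{2k\epsilon}{1+\epsilon i}\le\frac12,\qquad\sum_iq_i^2\le4k^2\epsilon^2(1+1/\epsilon)\le2.
\]
As long as $\|\theta^{(i)}-\theta^{(0)}\|\le2\sqrt d$, choose $x_{i+1}$ by Lemma~\ref{lem:direction} with $w=q_{i+1}/(1-q_{i+1})$. Once this condition fails, stop and use zero covariates.

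Before stopping, $Q^{(i)}=y_i$ by \eqref{eq:orth}. Since $-\log(1-q)\le q+q^2$ on $[0,1/2]$, \eqref{eq:update} gives
\[
\frac{\det V^{(i)}}{\det V^{(0)}}\le e^{2+y_i-y_0}=e^2(1+\epsilon i)^k\,\frac{2+y_i}{2+y_0}.
\]
Moreover, $2+\|\theta^{(i)}\|^2\le5d(2+\|\theta^{(0)}\|^2)$. Hence $\Psi^{(i)}\le5de^2\Psi_0(1+\epsilon i)^k$, and
\[
\|x_{i+1}\|^2\le2q_{i+1}(\Psi^{(i)})^{1/k}\le4k\epsilon\,(5de^2\Psi_0)^{1/k}.
\]
This is at most $\ell/2$ for small $\epsilon$. By \eqref{eq:orth}, $\theta^{(i)}$ is a martingale whose squared increments sum to at most $d$. Doob's inequality bounds the probability of stopping by $d/(4d)=1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this proof, $C$ depends only on $d$ and $\ell$.

\paragraph{Upper bound in (b).}
Use the allocation \eqref{eq:alloc}. For $d\ge2$, \eqref{eq:n} gives $\varepsilon=1-\gamma^{d-1}\le(d-1)/n_T$, so $1+\varepsilon T\le dJ$. Thus, $\beta_t\le\Lambda+C$ for $t\le T$, and Corollary~\ref{cor:explicit} applies.

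For $d=1$, use Proposition~\ref{prop:mix} with $a=1-k$, where $k=1/(1+\log n_T)$. Then $c_a\le2/k$ and $k\log V_t\le C$ for $t\le T$. We also have $\varepsilon=1-\rho^{k/2}\le4k/n_T$. Indeed, $\varepsilon\le k(1-\rho)$ if $\rho\ge1/2$, and $4k/n_T>1$ otherwise. Hence $c_a(1+\varepsilon T)\le10J$. With probability at least $1-\delta$, we obtain $Q_t-\log(1+Q_t)\le\Lambda+C$ for all $t\le T$. This implies first $Q_t\le C\Lambda$ and then $Q_t\le\Lambda+\log\Lambda+C$.

\paragraph{Lower bound in (b).}
We may assume that $n_T$ exceeds a large universal constant, since otherwise $\Lambda\le\sqrt{n_T}$ is bounded. Put $\Lambda_0=2\log(J/\delta)$ and $z^2=\Lambda_0+\log\Lambda_0-C_2$. We can choose universal constants $C_2$, and then $C_3$, so that $\Lambda_0\ge C_3$ implies
\begin{equation}\label{eq:z}
1\le\Lambda_0/2\le z^2\le2\Lambda_0\le2\sqrt{n_T},\qquad \frac J8\,ze^{-z^2/2}=\frac{\delta z\,e^{C_2/2}}{8\sqrt{\Lambda_0}}\ge C_1\delta.
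\end{equation}

First let $d=1$. Then $\Lambda=\Lambda_0$, and we may assume $\Lambda_0\ge C_3$. Use the constant design, Gaussian noise, and $\mathcal I=\{t:4\sqrt{n_T}\le t\le T\}$. By \eqref{eq:n}, $n_t\ge2\sqrt{n_T}\ge z^2$ on $\mathcal I$. Since $T\ge n_T$ and $n_T$ is large,
\[
\sum_{t\in\mathcal I}\frac1{n_t}\ge\max\Big\{\frac{T}{2n_T},\,\frac14\log n_T\Big\}\ge\frac J8.
\]
By Lemma~\ref{lem:gauss}(i), with probability greater than $\delta$ some $t\in\mathcal I$ has $Q_t>v_tz^2\ge z^2-1/\ell$. This proves the claim for $d=1$.

Now let $d\ge2$ and $m=\lfloor n_T/2\rfloor$, so that $\rho^m\ge1/2$. Suppose that $\Lambda_0\ge C_3$. Start with Gaussian noise and $X_t=z\sqrt{\ell/n_T}\,e_1$. On $\mathcal I=\{t:T/4\le t\le T/2\}$, we have $n_t\ge n_T/4\ge z^2$ and $\sum_{\mathcal I}1/n_t\ge J/8$. Let $\tau$ be the first $t\in\mathcal I$ with $Z_t>z$. By Lemma~\ref{lem:gauss}(i), it exists with probability at least $3\delta/2$.

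At time $\tau$, consider the state $(\gamma^mS_\tau,\,I_d+\rho^mA_\tau)$. Here $\rho^mA_\tau=\alpha e_1e_1^\top$ with $\ell z^2/8\le\alpha\le\ell z^2$. Therefore,
\[
Q^{(0)}=\frac{\alpha Z_\tau^2}{1+\alpha}\ge z^2-\frac8\ell,\qquad
\Psi^{(0)}=\frac{2(1+\alpha)+Q^{(0)}}{2+Q^{(0)}}\le9+2\ell,
\]
where the last step uses $\alpha\le\ell Q^{(0)}+8$. Apply Lemma~\ref{lem:grow}, switching to sign noise and setting $X_{\tau+i}=\gamma^{i-m}x_i$ for $1\le i\le m$. These covariates are predictable and have squared norm at most $\ell$. The final state is exactly $(S_{\tau+m},V_{\tau+m})$, and $\tau+m\le T$. By \eqref{eq:z}, $F(z^2)\ge\Lambda_0-C$. Thus, with probability at least $\frac34\cdot\frac32\delta>\delta$,
\[
F(Q_{\tau+m})\ge F(z^2)-8/\ell+(d-1)\log(1+\epsilon m)\ge\Lambda-C.
\]
If $\Lambda_0<C_3$, take $\tau=0$ and the state $(0,I_d)$ instead. Then $F(Q_m)\ge\Lambda-C$ with probability at least $3/4>\delta$. Finally, $F(Q)\ge\Lambda-C$ implies $2+Q\ge\max\{2,\Lambda-C\}\ge c\Lambda$, and hence $Q\ge\Lambda+\log\Lambda-C$.

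\paragraph{Proof of (a).}
If $n_T\ge\Lambda^2$, then $(1-v_T)\Lambda\le1/\ell$, so (b) implies (a). Assume $n_T<\Lambda^2$. Use \eqref{eq:fixed} with $\mu=1/\Lambda$, Markov's inequality, a union bound, and \eqref{eq:compare}. Since $2\log(T/\delta)\le\Lambda+4\log\Lambda$,
\[
U_T(\delta)\le\Big(v_T+\frac1\Lambda\Big)\Big(2\log\frac T\delta+d\log(1+\ell\Lambda^3)\Big)\le v_T\Lambda+C\log(1+\Lambda).
\]
For the lower bound, put $z^2=\Lambda-C'\log(1+\Lambda)$. There is nothing to prove if this number is below one. Otherwise, $e^{-\Lambda/2}\ge\delta/(2T\Lambda^{d-1})$ gives
\[
\frac{T}{\Lambda n_T}\,z^{-1}e^{-z^2/2}\ge\frac\delta2\,\Lambda^{-d-5/2}(1+\Lambda)^{C'/2}\ge C_1\delta
\]
for a large $C'=C'(d)$. Lemma~\ref{lem:gauss}(ii) with $y=\Lambda$ yields $U_T(\delta)\ge v_Tz^2-1$. \qed

\subsection{Proof of Theorem~\ref{thm:series}}\label{app:series}

In this proof, $c$ and $C$ depend only on $\gamma$ and $\ell$.

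\paragraph{Upper bound.}
Since $v_t\le v$, it suffices to show $\P(Q_t>u)\le Ce^{-u/(2v_t)}$ for each $t$ and $u>0$. Write $\kappa=\kappa_t\le\ell N$ and $a_s=\ell\rho^{t-s}$, so that $\sum_{s\le t}a_s=\kappa$. Multiplying both $X_s$ and $\eta_s$ by a predictable sign changes neither the assumptions nor $Q_t$. We may therefore assume $X_s^\top X_{s-1}\ge0$, which gives $\|X_s-X_{s-1}\|\le\sqrt{2\ell}$.

On $\{Q_t>u\}$, there is a unit vector $\omega$ with $(\omega^\top S_t)^2>u(1+\omega^\top A_t\omega)$. Put
\[
\xi_s=\frac{\omega^\top X_s}{\sqrt\ell}\in[-1,1],\qquad\Delta=\kappa-\omega^\top A_t\omega=\sum_{s\le t}a_s(1-\xi_s^2),
\]
and choose the sign of $\omega$ so that $\xi_t\ge0$.

Suppose first that $\Delta>1$, and let $\mu=1/(1+\kappa)$. For $0\le y\le\kappa-1$, we have $(\mu+y)/(1+y)\le v_t$. Hence $Q_t^\mu>u/v_t$. Since $\log\det(I_d+A_t/\mu)\le\kappa/\mu$, \eqref{eq:fixed} bounds the probability of this case by $e^{\kappa(1+\kappa)/2}e^{-u/(2v_t)}$.

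Suppose next that $\Delta\le1$, and let $r=\sqrt{u(1+\kappa)}/\kappa$, so that $r^2\kappa=u/v_t$. For $0\le y\le1-v_t$, we have $\sqrt{1-y}\ge1-y/(1+v_t)$. Taking $y=\Delta/(1+\kappa)$ gives
\begin{equation}\label{eq:gain}
r|\omega^\top S_t|-\frac{r^2}2\omega^\top A_t\omega>r^2\kappa\sqrt{1-\frac\Delta{1+\kappa}}-\frac{r^2}2(\kappa-\Delta)\ge\frac u{2v_t}+\frac{r^2\Delta}{2+4\kappa}.
\end{equation}
We claim that
\begin{equation}\label{eq:signs}
\sum_{s\le t}a_s(1-\xi_s)\le(1+4N)\Delta.
\end{equation}
The terms with $\xi_s\ge0$ contribute at most $\Delta$. If other terms exist, let $j<t$ be the last index with $\xi_j<0$. Then $|\xi_j|+|\xi_{j+1}|=|\xi_j-\xi_{j+1}|\le\sqrt2$. One of the two squares is thus at most $1/2$, so $\Delta\ge a_j/2$. The terms with $s\le j$ contribute at most $2Na_j\le4N\Delta$, which proves the claim.

Let $b_s=r\sqrt{a_s}$ and $\epsilon=[(2+4\ell N)(1+4N)]^{-1}$. Evaluating at $p=b_s\xi_s$ and using \eqref{eq:gain} and \eqref{eq:signs}, we find that for some $\sigma\in\{-1,1\}$,
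\begin{equation}\label{eq:product}
\prod_{s\le t}\ \sup_{|p|\le b_s}\exp\big(p\sigma\eta_s-p^2/2-\epsilon b_s(b_s-p)\big)>e^{u/(2v_t)}.
\end{equation}
This event no longer involves the design. To bound one factor, let $\eta$ be $1$-sub-Gaussian and $g(p)=\exp(p\eta-p^2/2-\epsilon b(b-p))$. Since $-g'(p)=(p-\eta-\epsilon b)g(p)$ and $y\le e^{y-1}$,
\[
\sup_{|p|\le b}g(p)\le g(b)+\int_{-b}^be^{p-\eta-\epsilon b-1}\,e^{p\eta-p^2/2}\,dp.
\]
The integrand has mean at most $e^{-1/2-\epsilon b}$, so $\E\sup g\le1+2be^{-\epsilon b}$. The numbers $b_s$ are deterministic and form a geometric progression. Splitting at $b_s=1$ gives
\[
\sum_sb_se^{-\epsilon b_s}\le\sum_s\min\Big\{b_s,\frac2{\epsilon^2b_s}\Big\}\le\frac{1+2\epsilon^{-2}}{1-\gamma}.
\]
By successive conditioning, the product in \eqref{eq:product} has mean at most $C$ for each fixed $\sigma$. Markov's inequality completes the upper bound.

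\paragraph{Lower bound.}
Use the constant design. For $b>0$, the discrete Gaussian law on $b\mathbb Z$ gives mass $e^{-x^2/2}/\Theta(b)$ to $x$, where $\Theta(b)=\sum_{i\in\mathbb Z}e^{-b^2i^2/2}$. This law is $1$-sub-Gaussian \citep[see, e.g.,][]{CKS}, because Poisson summation gives $\sum_ie^{-(bi-p)^2/2}\le\Theta(b)$. Each of the points $\pm b$ has mass at most $1/3$. We build the noise from attempts to cross the boundary.

\emph{One attempt.} Call $t$ a target if $u_t\le\rho^{-t}$, and put $z_t=\sqrt{u_t/v_t}$. Since $1/v_t-1/v=\rho^t/\kappa_t$, every target satisfies
\begin{equation}\label{eq:target}
z_t^2\le u_t/v+1/\ell.
\end{equation}
Let $b_j=z_t\gamma^j/\sqrt{n_t}$ for $0\le j<t$, and let $B=(\rho v_1)^{-1/2}>1$. Then $\sum_jb_j^2=z_t^2$ and $b_{t-1}\le B$. Let $m=m_t$ be the least $j$ with $b_j\le B$.

The attempt for $t$ starts at time $s=t-m$. Its step sizes at times $s,\dots,t$ are $BN+1,b_{m-1},\dots,b_0$. Let $\sigma$ be the sign of $W_{s-1}$, with $\sigma=1$ at zero. At a step of size $b$, draw the noise from the discrete Gaussian on $b\mathbb Z$, and abandon the attempt unless the draw equals $\sigma b$. If all steps succeed, then
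\[
|W_t|\ge\gamma^m(BN+1)+\sum_{j<m}\gamma^jb_j>\sum_{j<t}\gamma^jb_j=z_t\sqrt{n_t},
\]
so $Q_t>u_t$. The success probability does not depend on the past. It is at least $ce^{-z_t^2/2}$, since $\Theta$ is decreasing, $b_{m-1-i}\ge\gamma^{-i}$, and $\prod_{i\ge0}\Theta(\gamma^{-i})<\infty$.

\emph{One target per starting time.} Targets with the same starting time have distinct values of $m_t$. By definition, $z_t^2\le NB^2\rho^{-m_t}$, and $z_t^2\ge B^2\rho^{1-m_t}$ when $m_t\ge1$. Choose $i_0\ge1$ with $\rho^{1-i_0}\ge2N$. Among the targets with a given starting time, let $t_0$ have the smallest $m_t$. Whenever $m_t\ge m_{t_0}+i_0$, we have $z_t^2\ge2z_{t_0}^2$, and so
\[
e^{-z_t^2/2}\le e^{-z_{t_0}^2/2}\exp(-\rho^{1-m_t}/4).
\]
At most $i_0$ targets remain. The sum of $e^{-z_t^2/2}$ over the targets with this starting time is therefore at most $C$ times its largest term. Keep only a target attaining that term. Let $\pi_s$ be the success probability of the attempt kept for starting time $s$, or zero if there is none. By \eqref{eq:target}, $\sum_s\pi_s\ge c\Sigma'$.

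\emph{Combining the attempts.} Call the process idle at time $s$ if no earlier attempt is still running and none has succeeded. When idle, launch the attempt for $s$, if there is one. Outside attempts, use zero noise. Let $\iota_s$ be the probability of being idle at $s$, and let $f$ be the probability that no attempt ever succeeds. Each step succeeds with probability at most $1/3$, so $\iota_{s+1}\ge2\iota_s/3$. If no attempt ever succeeds, then at time $s$ either the process is idle, or an attempt launched at some time $s-i$ has survived $i$ steps. Thus,
\[
f\le\sum_{i=0}^{s-1}3^{-i}\iota_{s-i}\le2\iota_s,\qquad\text{and hence}\qquad 1-f=\sum_s\iota_s\pi_s\ge\frac f2\sum_s\pi_s.
\]
Rearranging gives $1-f\ge\Sigma'/(C+\Sigma')$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

In this proof, all constants are universal, and $J=T/n_T$.

\paragraph{Upper bound.}
Consider one update with $1$-sub-Gaussian noise. By \eqref{eq:update}, $(1+w)^{-1/2}e^{(Q'-Q)/2}$ is the average of $e^{p\eta-p^2/2}$ over $p\sim\mathcal N(x^\top\theta,w)$, so its mean is at most one. If $q\le1/2$, Jensen's inequality gives $\E e^{(Q'-Q)/4}\le(1+w)^{1/4}\le e^q$. If $q>1/2$, then $\E e^{(Q'-Q)/4}\le\E e^{\eta^2/4}\le\sqrt2\le e^q$. For predictable updates started at $(0,I_d)$, Ville's inequality therefore gives, with probability at least $1-\delta'$,
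\begin{equation}\label{eq:lev}
Q^{(t)}\le4\sum_{s\le t}q_s+4\log(1/\delta')\quad\text{for all }t.
\end{equation}

Partition $\{1,\dots,T\}$ into at most $3J$ blocks of at most $\lfloor n_T/2\rfloor+1$ consecutive times. For a block ending at $b$, use the updates $x_s=\sqrt2\,\gamma^{b-s}X_s$ for $s\le b$. For $t$ in the block, $2\rho^{b-t}\ge1$ by \eqref{eq:n}, so $Q_t\le Q^{(t)}$. Since $q_s\le\min\{1,\|x_s\|^2\}$, we have $\sum_{s\le b}q_s\le2H_1$. Since $q_s\le\log(1+w_s)$, we also have $\sum_{s\le b}q_s\le\log\det V^{(b)}\le2H_2$. Applying \eqref{eq:lev} with $\delta'=\delta/(3J)$ to each block gives
\[
U_T(\delta)\le8H+4\log(3J/\delta).
\]
This suffices when $\kappa_T\ge1$, because then $v_T\ge1/2$. When $\kappa_T<1$, apply the same bound to the design $X_s/\sqrt{\kappa_T}$, for which $H\le1$. By \eqref{eq:compare} with $\mu=\kappa_T$, we get $U_T(\delta)\le2v_T(8+4\log(3J/\delta))\le Cv_T\log(J/\delta)$.

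\paragraph{Lower bound.}
Let $k=d-1$. Starting from $(0,I_d)$, make $T$ updates with sign noise. Choose $x_s$ by Lemma~\ref{lem:direction} with
\[
w_s=\min\{1,\ell\rho^{T-s}/D_{s-1}\},\qquad D_s=(\det V^{(s)})^{1/k}.
\]
Then $\|x_s\|^2\le\ell\rho^{T-s}$, so $X_s=\gamma^{s-T}x_s$ is admissible, and the final state is $(S_T,V_T)$. Put $\bar w=\sum_sw_s$ and $D=D_T$. By \eqref{eq:update} and \eqref{eq:orth},
\[
Q_T\ge\bar w/2,\qquad1\le D\le e^{\bar w/k},\qquad\bar w\ge\sum_{j<T}\min\{1,\ell\rho^j/D\}.
\]
If $\ell\ge D^2$, then
\[
\bar w\ge\sum_{j<T}\min\{1,\sqrt\ell\rho^j\}\ge\sum_{j<T}\min\{1,\ell\rho^{2j}\}\ge H_1/2.
\]
If $\ell<D^2$, then $\bar w\ge\kappa_T/D^2$. Hence $1+\kappa_T/k\le(1+\bar w/k)e^{2\bar w/k}\le e^{3\bar w/k}$, which gives $\bar w\ge H_2/6$. In both cases $Q_T\ge H/12$. This holds on every path, so $U_T(\delta)\ge H/12$.

Finally, if $J/\delta$ exceeds a large universal constant, Lemma~\ref{lem:gauss}(ii) with $y=1$ and $z^2=\log(J/\delta)$ gives $U_T(\delta)\ge\frac12v_T\log(J/\delta)$. Otherwise, $v_T\log(J/\delta)\le CH$, because $H\ge\min\{1,\log(1+\kappa_T)\}\ge v_T$. Combining this with $U_T(\delta)\ge H/12$ completes the proof. \qed

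\end{document}
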